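# On Countability, Measurability and Invariance in Density Estimation from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams and Nobel showed that no measurable procedure consistently estimates the marginal density of every stationary ergodic process, although such a procedure exists for each countable family. We determine how far these results extend. The least size of a family with no $L_1$-consistent measurable procedure is exactly the bounding number $\mathfrak b$. If measurability is dropped, the existence of an almost surely consistent procedure for all ergodic processes with a marginal density is independent of ZFC. It is equivalent to a domination principle for integer sequences, and to the almost sure estimability of every Borel parameter of these processes. Finally, we prove in ZFC that every measurable procedure fails with probability one on some process. This was known for shift-invariant procedures.

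*AMS 2020 subject classifications:* 60G10, 62G07, 03E17, 03E35.

*Key words and phrases:* Density estimation, ergodic processes, bounding number, measurability, independence.

## 1 Introduction

Let $\mathbb N=\{1,2,\ldots\}$, and let $\mathcal E$ be the set of stationary ergodic laws on $\mathbb R^{\mathbb N}$, with the topology of weak convergence. We identify a process $X_1,X_2,\ldots$ with its law. Let $\mathcal E_{ac}$ consist of those $P\in\mathcal E$ under which $X_1$ has a density $f_P$ with respect to Lebesgue measure $\lambda$. The $L_1$ norm is written $\|\cdot\|$.

**Problem:** For a given family $\mathcal P\subseteq\mathcal E_{ac}$, find one rule that recovers $f_P$ in the limit from $X_1^n=(X_1,\ldots,X_n)$, whichever $P\in\mathcal P$ generates the data.

**Definition:** A *Borel parameter* is a Borel map $\theta$ from a Borel subset of $\mathcal E$ to a Polish space $\mathcal Y$. A *procedure* is an arbitrary map $\Phi$ from finite real sequences to $\mathcal Y$. It is *measurable* if it is Borel on each $\mathbb R^n$. A *density procedure* is one with $\mathcal Y=L_1(\mathbb R)$, used to estimate $f_P$.

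The map $P\mapsto f_P$ is a Borel parameter. Indeed, $f\mapsto f\,d\lambda$ is continuous and injective on the Polish space of densities, so its range and inverse are Borel. For this and the other facts of descriptive set theory used below, see Kechris (1995).

**Definition:** A procedure is *strongly consistent* for $P$ if $\Phi(x_1^n)\to\theta(P)$ for all $x$ in a Borel set of $P$-probability one. It is *weakly consistent* if the convergence holds in outer probability. Consistency for a family means consistency for each member.

**Remark:** For measurable procedures these are the usual notions. For other procedures, strong consistency need not imply weak consistency.

Györfi (1981) and Györfi and Lugosi (1992) asked whether one procedure is consistent for all of $\mathcal E_{ac}$. Adams and Nobel (1998) proved that no measurable procedure is, using a family of size $\mathfrak c=2^{\aleph_0}$. For measurable procedures whose convergence is invariant under shifts of the data, they obtained failure with probability one. They also gave a new proof of a result of Barron (1985): the members of any countable family can be told apart almost surely.

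Nobel, Morvai and Kulkarni (1998) showed that no procedure converges on every individual sequence with a limiting density. Their argument does not use measurability, but it produces a single bad sequence, which an almost sure statement may ignore. Nobel (2006) gave conditions for consistent testing in countable unions of uniformly ergodic families. Takahashi (2011) constructed a binary process that defeats any given countable set of estimators, when these must attain a prescribed accuracy.

Three restrictions in the results of Adams and Nobel thus call for an explanation.

> How large a family can replace the countable one? Can measurability be dropped? Is invariance needed for failure with probability one?

All three are answered below. For $h,g\in\mathbb N^{\mathbb N}$ write $h\le^*g$ if $h(k)\le g(k)$ for all large $k$. The *bounding number* $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ with no upper bound in this order. It satisfies $\aleph_1\le\mathfrak b\le\mathfrak c$.

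Theorem 1 shows that every Borel parameter can be measurably estimated on every family of size less than $\mathfrak b$, while the density cannot be on a certain family of size $\mathfrak b$. The usual axioms of set theory (ZFC, assumed consistent throughout) therefore do not decide whether $\aleph_1$ processes can defeat all measurable procedures.

Measurability can be dropped from the negative result for weak consistency. For strong consistency, the answer depends on the following statement.

**(D)** *There are sequences $g_x\in\mathbb N^{\mathbb N}$, $x\in\mathbb R$, such that each $h\in\mathbb N^{\mathbb N}$ satisfies $h\le^*g_x$ for $\lambda$-almost every $x$.*

Theorem 2 shows that a strongly consistent density procedure for $\mathcal E_{ac}$ exists if and only if (D) holds. This too is independent of ZFC. The theorem also shows that the example of Adams and Nobel is a hardest case. A strongly consistent procedure for their family yields one for every Borel parameter on $\mathcal E_{ac}$.

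Under the continuum hypothesis, there is even a procedure that is Borel in each observation separately and, for every $P\in\mathcal E_{ac}$, almost surely outputs $f_P$ exactly from some time on. Such procedures have no practical use. They show that the almost sure impossibility theorem cannot be proved in ZFC if joint measurability is weakened to separate measurability.

Theorem 3 removes invariance. Every measurable procedure fails with probability one on some process whose density is bounded by 2. This requires a new family, since the statement is false for the original one.

Several ideas come from elsewhere. Lemma 1 adapts identification by enumeration (Gold, 1967) and the tests of Dembo and Peres (1994) and Nobel (2006). Lemma 3 is the classical link between $\sigma$-compactness and boundedness; compare Rothberger (1939). Adleman and Blum (1991) connect inference with domination in computability theory. Our use of well-orderings follows Sierpiński (1920); see also Freiling (1986). The product in Theorem 3 is modelled on the indecomposable function of Cichoń, Morayne, Pawlikowski and Solecki (1991), and its counting step recalls Pitt (1989).

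Set theory enters other inference problems in Hardin and Taylor (2008), Pestov (2013) and Ben-David et al. (2019). The closest independence result we know concerns Egorov's theorem for nonmeasurable functions; see Pinciroli (2006).

Section 2 constructs the procedures. Section 3 contains the counterexamples and the three theorems, and Section 4 draws their consequences.

## 2 Two Positive Results

We attach to each law $P$ an integer sequence $r_P$ and a set $G_P$ of typical paths. It is important that $G_P$ does not depend on the procedure, since uncountably many procedures will later be combined.

Fix continuous functions $\phi_j:\mathbb R^j\to[0,1]$ whose expectations $P\phi_j$, $j\ge1$, determine $P$. Put
$$
d(P,Q)=\sum_{j\ge1}2^{-j}|P\phi_j-Q\phi_j|,
$$
$$
D_n(x,Q)=\sum_{j=1}^n2^{-j}\Big|\frac1{n-j+1}\sum_{t=1}^{n-j+1}\phi_j(x_t,\ldots,x_{t+j-1})-Q\phi_j\Big|.
$$
Both functions are continuous, and
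$$
d(P,Q)\le D_n(x,P)+D_n(x,Q)+2^{-n}. \tag{1}
$$

Let $H_k(x_1^n)$ be the histogram with cells $[i2^{-k},(i+1)2^{-k})$, $i\in\mathbb Z$. For $P\in\mathcal E_{ac}$, let $f_{P,k}$ be obtained by averaging $f_P$ over these cells, so that $\|f_{P,k}-f_P\|\to0$.

By the ergodic theorem, $D_n(x,P)\to0$ almost surely. Together with Scheffé's lemma, the same theorem gives $\|H_k(x_1^n)-f_{P,k}\|\to0$ almost surely for each fixed $k$. Choose $r_P(k)$ so that, with probability at least $1-2^{-k}$,
$$
D_n(x,P)\le\frac1k\quad\text{and}\quad\|H_k(x_1^n)-f_{P,k}\|\le\frac1k\qquad\text{for all }n\ge r_P(k). \tag{2}
$$
The second condition is omitted when $P\notin\mathcal E_{ac}$. Let $G_P$ be the Borel set of paths satisfying (2) for all but finitely many $k$. The Borel–Cantelli lemma gives $P(G_P)=1$.

For $g\in\mathbb N^{\mathbb N}$, let $k_n(g)$ be the largest $k$ with $\max\{g(k),4^k\}\le n$, or 1 if there is none. Then $k_n(g)\to\infty$. If $r_P\le^*g$, then $n\ge r_P(k_n(g))$ for large $n$. Hence, for $x\in G_P$,
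$$
r_P\le^*g\ \Longrightarrow\ \text{the inequalities in (2) hold with }k=k_n(g)\text{ for all large }n. \tag{3}
$$

**Lemma 1** *Let $g\in\mathbb N^{\mathbb N}$, and let $K_1\subseteq K_2\subseteq\cdots$ be nonempty compact subsets of $\mathcal E$. There is a measurable procedure $\Psi$, taking countably many values in $\bigcup_lK_l$, with the following property. If $P\in\bigcup_lK_l$, $r_P\le^*g$ and $x\in G_P$, then $\Psi(x_1^n)$ eventually remains in one $K_l$ and converges to $P$.*

**Proof:** Call $l$ *admissible at time $n$* if
$$
\min_{Q\in K_l}D_j(x,Q)\le 1/k_j(g)\qquad\text{for all }j\text{ with }l\le j\le n.
$$
Let $l_n$ be the least admissible index. It exists because $n+1$ is admissible, and it is nondecreasing in $n$. Fix a dense sequence in each $K_l$. Let $\Psi(x_1^n)=Q_n$ be the first term of the sequence in $K_{l_n}$ at which $D_n(x,\cdot)$ is within $1/n$ of its minimum over $K_{l_n}$. This procedure is measurable.

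Let $P$ and $x$ be as stated. By (3), every sufficiently large $l$ is admissible at all times. Thus $l_n$ is eventually equal to some $l$, and $D_n(x,Q_n)\to0$. By (1), $d(P,Q_n)\to0$. So $P$ is the only possible limit point of $(Q_n)$ in the compact set $K_l$. □

**Proposition 1** *Let $\theta$ be a Borel parameter with nonempty domain. There are sequences $h_P\in\mathbb N^{\mathbb N}$, for $P$ in this domain, and measurable procedures $\Phi^g$, for $g\in\mathbb N^{\mathbb N}$, such that*
$$
h_P\le^*g\ \text{ and }\ x\in G_P\quad\Longrightarrow\quad\Phi^g(x_1^n)\to\theta(P).
$$
*For $\theta(P)=f_P$ one may take $h_P=r_P$ and $\Phi^g(x_1^n)=H_{k_n(g)}(x_1^n)$.*

**Proof:** The last assertion follows from (3). In general, the graph of $\theta$ is Borel, so it is the image of $\mathbb N^{\mathbb N}$ under a continuous map $\pi$. Choose $a_P$ with $\pi(a_P)=(P,\theta(P))$, and put $h_P=\max\{a_P,r_P\}$.

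Given $g$, let $K_l$ be the projection to $\mathcal E$ of the compact set
$$
\pi\big(\{a:\ a(k)\le\max(g(k),l)\text{ for all }k\}\big).
$$
The restriction of $\theta$ to $K_l$ has compact graph and is therefore continuous. If $a_P\le^*g$, then $P\in K_l$ for some $l$. Take $\Phi^g=\theta\circ\Psi$, with $\Psi$ from Lemma 1. □

The second result is Barron's lemma, with exceptional sets that do not depend on the family.

**Proposition 2** *For each nonempty countable $\mathcal C\subseteq\mathcal E$ there is a measurable procedure $\Psi^{\mathcal C}$, with values in $\mathcal C$, such that $\Psi^{\mathcal C}(x_1^n)=P$ for all large $n$ whenever $P\in\mathcal C$ and $x\in G_P$.*

**Proof:** Write $\mathcal C=\{P_1,P_2,\ldots\}$. Apply Lemma 1 with $K_l=\{P_1,\ldots,P_l\}$ and $g(k)=\max_{i\le k}r_{P_i}(k)$. A convergent sequence in a finite set is eventually constant. □

## 3 The Counterexamples

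### 3.1 Rearranged Adding Machines

We first express the cutting and stacking construction of Adams and Nobel in binary digits. Let $\Omega$ be the set of points $\omega=0.\omega_1\omega_2\ldots$ of $(0,1)$ that are not dyadic rationals. Let $\mathcal A$ be the compact space of sets $A\subseteq\mathbb N$ containing 1, with the product topology. Write $\mathcal A_0$ and $\mathcal A_\infty$ for its finite and infinite members. For $A\in\mathcal A_\infty$, let $e_A(k)$ be the $k$th smallest element of $A$.

For $A\in\mathcal A$ and $k\ge1$ define
$$
\sigma_A(k)=\begin{cases}k+1&\text{if }k+1\notin A,\\ \max(A\cap[1,k])&\text{if }k+1\in A.\end{cases}
$$
Induction on $N$ gives
$$
\sigma_A(\{1,\ldots,N-1\})=\{1,\ldots,N\}\setminus\{\max(A\cap[1,N])\}. \tag{4}
$$
Thus $\sigma_A$ is a permutation of $\mathbb N$ when $A$ is infinite. When $A$ is finite, it is an injection that omits only $\max A$.

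Define $T_A:\Omega\to\Omega$ by reading $\omega_{\sigma_A(1)},\omega_{\sigma_A(2)},\ldots$ as a binary counter, least significant digit first, and adding one. In the terminology of Adams and Nobel, the elements of $A$ other than 1 are the stages at which the two columns are mingled.

For $A\in\mathcal A$ put $Y^A_t(\omega)=T_A^{t-1}\omega$. For $A\in\mathcal A_0$ and $c\in\{0,1\}$ put $Y_t^{(A,c)}(\omega)=T_A^{t-1}\omega'$, where $\omega'$ is $\omega$ with digit number $\max A$ set to $c$. The dyadic adding machine is ergodic, so under $\lambda$ these processes behave as follows.

- If $A$ is infinite, $Y^A$ is stationary and ergodic, with the uniform density $u=I_{[0,1)}$.
- If $A$ is finite, $Y^{(A,c)}$ is stationary and ergodic, with density $2I\{\omega_{\max A}=c\}$. This density is at distance 1 from $u$.
- If $A$ is finite, $Y^A=Y^{(A,c)}$ on the set $\{\omega_{\max A}=c\}$.

Let $\Gamma=\mathcal A_\infty\sqcup(\mathcal A_0\times\{0,1\})$. For $\gamma\in\Gamma$, let $f_\gamma$ be the density of $Y^\gamma$. Put $\mathcal P^\circ=\{Y^\gamma:\gamma\in\Gamma\}$, and let $\mathcal P_0$ be its countable subfamily indexed by the pairs $(A,c)$.

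**Lemma 2** *Let $N(\omega,n)$ be the position of the $(n+1)$st zero digit of $\omega$. Then $Y_1^A(\omega),\ldots,Y_n^A(\omega)$ depend on $A$ only through $A\cap[1,N(\omega,n)]$.*

**Proof:** Write $N=N(\omega,n)$. The positions $\sigma_A(1),\ldots,\sigma_A(N-1)$ are determined by $A\cap[1,N]$. By (4), at least $n$ of them hold a zero. Adding a number smaller than $n$ to the counter therefore produces no carry beyond these positions. □

For an arbitrary density procedure $\Phi$ define
$$
B_n(A)=\{\omega:\ \|\Phi(Y_1^A(\omega),\ldots,Y_n^A(\omega))-u\|<1/2\}.
$$
By Lemma 2, $A\mapsto I\{\omega\in B_n(A)\}$ is continuous for each $\omega$. The outer measure $\lambda^*(B_n(A))$ is also continuous in $A$. Indeed, if $A$ and $A'$ agree on $[1,M]$, then $B_n(A)$ and $B_n(A')$ agree outside $\{\omega:N(\omega,n)>M\}$, whose measure tends to zero as $M\to\infty$. Neither statement requires measurability of $\Phi$.

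**Lemma 3** *Let $q_n:\mathcal A\to[0,1]$ be continuous, with $\limsup_nq_n(A)<1/2$ for every finite $A$. There is $g\in\mathbb N^{\mathbb N}$ such that $e_A\le^*g$ whenever $\liminf_nq_n(A)>1/2$.*

**Proof:** The sets $F_l=\{A:q_n(A)\ge1/2\text{ for all }n\ge l\}$ are compact, increasing, and contained in $\mathcal A_\infty$. On $\mathcal A_\infty$ the function $A\mapsto e_A(k)$ is continuous. Let $g(k)$ be its maximum over $F_k$, or 1 if $F_k$ is empty. If $A\in F_l$, then $e_A(k)\le g(k)$ for all $k\ge l$. □

We will also use the fact that every $h\in\mathbb N^{\mathbb N}$ satisfies $h\le^*e_A$ for some $A\in\mathcal A_\infty$.

### 3.2 Principal Results

**Theorem 1** *(a) Let $\mathcal P\subseteq\mathcal E$ have fewer than $\mathfrak b$ members. Every Borel parameter whose domain contains $\mathcal P$ has a measurable procedure that is strongly consistent for $\mathcal P$. For the density, a histogram with deterministic cell widths suffices.*

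*(b) There is a subfamily of $\mathcal P^\circ$ of size $\mathfrak b$ for which no density procedure, measurable or not, is weakly consistent.*

**Proof:** For (a), choose $g$ with $h_P\le^*g$ for every $P\in\mathcal P$, and apply Proposition 1.

For (b), choose $\mathcal B\subseteq\mathcal A_\infty$ of size $\mathfrak b$ such that $\{e_A:A\in\mathcal B\}$ is unbounded. Suppose that $\Phi$ is weakly consistent for $\mathcal P_0\cup\{Y^A:A\in\mathcal B\}$, and put $q_n(A)=\lambda^*(B_n(A))$.

If $A$ is finite, then on $B_n(A)\cap\{\omega_{\max A}=c\}$ the error of $\Phi$ for $Y^{(A,c)}$ exceeds $1/2$. Hence $q_n(A)\to0$. If $A\in\mathcal B$, the outer measure of the complement of $B_n(A)$ tends to zero, so $q_n(A)\to1$. Lemma 3 now bounds $\{e_A:A\in\mathcal B\}$, a contradiction. The family has at most $\mathfrak b$ members, and by (a) it has no fewer. □

The next result applies Lemma 3 to each starting point separately.

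**Theorem 2** *When procedures are not required to be measurable, the following are equivalent.*

*(i) Statement (D) holds.*

*(ii) Every Borel parameter on $\mathcal E_{ac}$ has a strongly consistent procedure.*

*(iii) Some dyadic histogram, with cell width depending only on $n$ and $X_1$, is strongly consistent for $\mathcal E_{ac}$.*

*(iv) Some density procedure is strongly consistent for $\mathcal P^\circ$.*

**Proof:** Assume (i), and let $\theta$ be a Borel parameter on $\mathcal E_{ac}$. In the notation of Proposition 1, define
$$
\Phi(x_1^n)=\Phi^{g_{x_1}}(x_1^n).
$$
Fix $P\in\mathcal E_{ac}$. There is a Borel set $Z$ with $\lambda(Z)=0$ such that $h_P\le^*g_s$ for all $s\notin Z$. The Borel set $G_P\cap\{x:x_1\notin Z\}$ has $P$-probability one, and $\Phi(x_1^n)\to\theta(P)$ at each of its points. This proves (ii). The last assertion of Proposition 1 gives (iii) in the same way. Each of (ii) and (iii) implies (iv).

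Assume (iv), and put $q_n^\omega(A)=I\{\omega\in B_n(A)\}$. For each finite $A$, consistency for $Y^{(A,0)}$ and $Y^{(A,1)}$ gives $q_n^\omega(A)\to0$ for almost every $\omega$. Since $\mathcal A_0$ is countable, one null set serves for all finite $A$. For $\omega$ outside it, let $g_\omega$ be the sequence that Lemma 3 associates with $(q_n^\omega)$. Define $g_\omega$ arbitrarily on the rest of $[0,1)$, and extend periodically to $\mathbb R$.

Given $h$, choose an infinite $A$ with $h\le^*e_A$. Consistency for $Y^A$ gives $q_n^\omega(A)\to1$ for almost every $\omega$. Hence $h\le^*e_A\le^*g_\omega$ almost everywhere, which is (D). □

**Remark:** For each fixed value of $X_1$, the histogram constructed for (iii) has deterministic widths $w_n$ with $w_n\to0$ and $nw_n\to\infty$. Only the choice among these ordinary histograms is nonmeasurable. By Theorem 1(b), the resulting procedure is not weakly consistent for $\mathcal E_{ac}$.

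### 3.3 Failure with Probability One

We now run countably many of the preceding processes on disjoint intervals. Let $\bar\Gamma=\mathcal A\sqcup(\mathcal A_0\times\{0,1\})$, with the pairs $(A,c)$ isolated. Its subspace $\Gamma$ is a $G_\delta$ set, so $\Gamma^{\mathbb N}$ is Polish.

Let $\xi=((I_t)_{t\ge1},(\omega^i)_{i\ge1})$ have independent coordinates, where each $\omega^i$ is uniform on $\Omega$ and $I_t=i$ with probability $2^{-i}$. Denote the law of $\xi$ by $\mathbb P$. For $\boldsymbol\gamma=(\gamma_i)\in\bar\Gamma^{\mathbb N}$, set
$$
X_t^{\boldsymbol\gamma}=2^{-i}\big(1+Y_s^{\gamma_i}(\omega^i)\big)\quad\text{if }t\text{ is the }s\text{th time at which }I_t=i.
$$
For fixed $\xi$ and $n$, the first $n$ observations involve finitely many $\gamma_i$. By Lemma 2 they are locally constant in $\boldsymbol\gamma$.

**Lemma 4** *For $\boldsymbol\gamma\in\Gamma^{\mathbb N}$, the process $X^{\boldsymbol\gamma}$ is stationary and ergodic. Its density equals $f_{\gamma_i}(2^ix-1)$ on $J_i=[2^{-i},2^{1-i})$, and in particular is bounded by 2.*

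**Proof:** Let $\mu=\prod_i(f_{\gamma_i}\,d\lambda)$. Let $S_i$ act on $\Omega^{\mathbb N}$ by applying the transformation belonging to $\gamma_i$ to coordinate $i$. Each $S_i$ preserves $\mu$. Put $W_1=(Y_1^{\gamma_i}(\omega^i))_i$ and $W_{t+1}=S_{I_t}W_t$. Then $(I_t,W_t)$ is a stationary Markov chain, and $X_t^{\boldsymbol\gamma}$ is a fixed function of its state with the stated density.

It suffices to show that every bounded harmonic function $v$ of the chain is almost everywhere constant. Put $\bar v=\sum_j2^{-j}v(j,\cdot)$. Harmonicity says that $v(i,\cdot)=\bar v\circ S_i$, and hence $\bar v=\sum_i2^{-i}\,\bar v\circ S_i$. All the functions $\bar v\circ S_i$ have the same $L_2(\mu)$ norm as $\bar v$, so strict convexity gives $\bar v\circ S_i=\bar v$ for every $i$. By ergodicity in coordinate $i$, the function $\bar v$ does not depend on that coordinate, up to null sets. Kolmogorov's zero-one law shows that $\bar v$, and hence $v$, is constant. □

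One proof will cover measurable procedures in ZFC and arbitrary procedures under the following extension axiom.

**(M)** *For every countable collection of subsets of $[0,1]$, Lebesgue measure extends to a countably additive measure defined on all of them.*

**Theorem 3** *Let $\Phi$ be a measurable density procedure. For every $\boldsymbol\gamma$ outside a meager subset of $\Gamma^{\mathbb N}$, the probability that $\Phi$ converges to the density of $X^{\boldsymbol\gamma}$ is zero. Under (M), the same holds for every density procedure, with inner probability in place of probability.*

**Proof:** For $\boldsymbol\gamma\in\bar\Gamma^{\mathbb N}$, put $\tau_i=0$ if $\gamma_i\in\mathcal A_\infty$, and $\tau_i=1$ otherwise. Define the guesses
$$
\hat\tau_{i,n}=I\Big\{2^i\int_{J_i}|\Phi(X_1^{\boldsymbol\gamma},\ldots,X_n^{\boldsymbol\gamma})-1|\,d\lambda>\tfrac12\Big\}.
$$
Let $C(\boldsymbol\gamma)$ be the event that, for each $i$, $\hat\tau_{i,n}=\tau_i$ for all large $n$. When $\boldsymbol\gamma\in\Gamma^{\mathbb N}$, the density $f$ of $X^{\boldsymbol\gamma}$ satisfies $2^i\int_{J_i}|f-1|=\tau_i$. Convergence of $\Phi$ to $f$ therefore implies $C(\boldsymbol\gamma)$.

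Choose a probability $\mathbb Q$ extending $\mathbb P$ under which all the guesses are measurable, for $\boldsymbol\gamma$ in a countable dense subset of $\bar\Gamma^{\mathbb N}$. If $\Phi$ is measurable, take $\mathbb Q=\mathbb P$. Otherwise use (M), which applies because $\mathbb P$ is Borel isomorphic to Lebesgue measure on $[0,1]$. By local constancy, the guesses are then jointly measurable in $(\boldsymbol\gamma,\xi)$. By dominated convergence, the $\mathbb Q$-distribution of any finitely many of them is continuous in $\boldsymbol\gamma$.

For $\boldsymbol\gamma\in\Gamma^{\mathbb N}$ and finite $S\subset\mathbb N$, let $E_S(\boldsymbol\gamma)$ be the event that $\omega^i_{\max A}=c$ for every $i\in S$ at which $\gamma_i$ is a pair $(A,c)$. The function
$$
\rho(\boldsymbol\gamma)=\inf_S\ \mathbb Q\big(C(\boldsymbol\gamma)\mid E_S(\boldsymbol\gamma)\big)
$$
is Borel. It is at least the inner $\mathbb P$-probability of $C(\boldsymbol\gamma)$. To see this, note that the process overwrites the finitely many digits involved in $E_S(\boldsymbol\gamma)$. Any Borel subset of $C(\boldsymbol\gamma)$ can thus be enlarged, within $C(\boldsymbol\gamma)$, to a Borel set that does not depend on those digits and so is independent of $E_S(\boldsymbol\gamma)$. It remains to prove that $\{\rho>1/k\}$ is meager for every $k$.

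Suppose it is not. Then it is comeager in a nonempty open set that restricts only the first $m$ coordinates, for some $m$. Put $S=\{m+1,\ldots,m+k\}$, and write this open set as $\Gamma^S\times O$. We consider parameters
$$
z=(A_1,\ldots,A_k;\eta)\in\mathcal A^S\times O,
$$
in which the sets $A_i$ may be finite. For $0\le j\le k$, let $p_{j,n}(z)$ be the $\mathbb Q$-probability that $(\hat\tau_{m+1,n},\ldots,\hat\tau_{m+k,n})$ consists of $j$ ones followed by $k-j$ zeros. These functions are continuous, and
$$
\sum_{j=0}^kp_{j,n}(z)\le1. \tag{5}
$$

Fix $j$ and finite sets $A_1,\ldots,A_j$, and let the other coordinates of $z$ range over $R_j=\mathcal A_\infty^{k-j}\times O$. We claim that every nonempty open subset of $R_j$ contains a nonempty open box on which
$$
p_{j,n}\ge1/k\quad\text{for all }n\ge n_j, \tag{6}
$$
for some $n_j$.

For $c\in\{0,1\}^j$, let $z^c\in\Gamma^{\mathbb N}$ be obtained from $z$ by replacing $A_i$ with $(A_i,c_i)$ for $i\le j$. Since pairs are isolated, $z\mapsto z^c$ maps $R_j$ homeomorphically onto an open subset of $\Gamma^S\times O$. Thus, on a comeager subset of $R_j$, we have $\rho(z^c)>1/k$ for all $c$. The events $E_S(z^c)$ partition the sample space, and $C(z)$ agrees with $C(z^c)$ on $E_S(z^c)$. So $\mathbb Q(C(z))>1/k$, and Fatou's lemma gives $\liminf_np_{j,n}(z)>1/k$. The closed sets $\{p_{j,n}\ge1/k\text{ for all }n\ge l\}$, $l\ge1$, therefore cover a comeager subset of $R_j$. The claim follows from Baire's theorem.

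Apply the claim with $j=0$ to obtain a box $V_0=O_1\times\cdots\times O_k\times O'$. The closure of $O_1$ in $\mathcal A$ contains a finite set $A_1$. Apply the claim with $j=1$ to obtain a box
$$
V_1\subseteq\{A_1\}\times O_2\times\cdots\times O_k\times O'\subseteq\overline{V_0}.
$$
Continuing gives nonempty sets $V_0,\ldots,V_k$, each contained in the closure of its predecessor, such that (6) holds on $V_j$. By continuity, a point of $V_k$ satisfies (6) for all $k+1$ values of $j$. This contradicts (5) for large $n$. □

## 4 Some Corollaries

Write CH for the continuum hypothesis and MA for Martin's axiom. The *dominating number* $\mathfrak d$ is the least size of a subset of $\mathbb N^{\mathbb N}$ containing a $\le^*$ upper bound for each sequence. The cardinal $\operatorname{cov}(\mathcal M)$ is the least number of meager sets that cover a nonempty perfect Polish space. It is uncountable and does not depend on the space. Parts (a)–(c) below can be found in Blass (2010), and (d) is due to Carlson (1984).

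**Theorem A** *(a) Each of CH and MA $+\ \neg$CH is consistent with ZFC, and CH implies MA.*

*(b) MA implies that $\mathfrak b=\mathfrak c$ and that a union of fewer than $\mathfrak c$ Lebesgue null sets is null.*

*(c) It is consistent with ZFC that $\mathfrak b=\mathfrak d=\aleph_1<\mathfrak c$.*

*(d) Statement (M) is consistent with ZFC.*

The first corollary involves only measurable procedures. It follows at once from Theorems 1 and A.

**Corollary 1** *ZFC does not decide whether every family of $\aleph_1$ processes in $\mathcal E_{ac}$ has a consistent measurable density procedure. This holds for both weak and strong consistency. It is also consistent that some family of size less than $\mathfrak c$ has none.*

**Corollary 2** *The existence of a possibly nonmeasurable density procedure that is strongly consistent for $\mathcal E_{ac}$ is independent of ZFC. Such a procedure exists under MA. Under (M), every procedure has inner probability zero of converging to the density of some process.*

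**Proof:** Assume MA, and enumerate $\mathbb R=\{x_\alpha:\alpha<\mathfrak c\}$ and $\mathbb N^{\mathbb N}=\{h_\alpha:\alpha<\mathfrak c\}$ without repetition. As $\mathfrak b=\mathfrak c$, we may choose $g_{x_\alpha}$ to bound all $h_\beta$ with $\beta\le\alpha$. The relation $h_\beta\le^*g_x$ can fail only on $\{x_\alpha:\alpha<\beta\}$, which is null. So (D) holds and Theorem 2 applies. The assertion under (M) follows from Theorem 3. □

Barron's lemma gives more than consistency, since its answer is eventually exact. Say that a procedure *identifies* $f_P$ if, almost surely, its output equals $f_P$ for all large $n$. The assumption needed to extend this to all processes can also be determined.

**Corollary 3** *Some possibly nonmeasurable procedure identifies $f_P$ for every $P\in\mathcal E_{ac}$ if and only if the following holds.*

**(I)** *There are countable sets $C_x\subset\mathbb R$, $x\in\mathbb R$, such that each $y\in\mathbb R$ belongs to $C_x$ for almost every $x$.*

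*Under CH, such a procedure exists and can be made Borel in each observation separately. Under MA $+\ \neg$CH, none exists, although strongly consistent estimation is possible.*

**Proof:** Assume (I). Since $\mathcal E_{ac}$ has size $\mathfrak c$, there are nonempty countable sets $\mathcal C_x\subset\mathcal E_{ac}$ such that each $P$ lies in $\mathcal C_x$ for almost every $x$. Output the density of $\Psi^{\mathcal C_{x_1}}(x_1^n)$. By Proposition 2, this is eventually $f_P$ whenever $x\in G_P$ and $P\in\mathcal C_{x_1}$. These conditions hold on a Borel set of $P$-probability one.

Conversely, suppose that $\Phi$ identifies every density. Use the digits of $x\in[0,1)$ to define independent uniform variables $U_1(x),U_2(x),\ldots$. Let $C_x$ be the set of $y\in(0,1)$ for which $\Phi$ sends some finite subsequence of $(U_t(x))$ to the uniform density on $[0,y]$. This set is countable. For fixed $y$, the terms smaller than $y$ form an i.i.d. sequence with that density, so $y\in C_x$ for almost every $x$. Periodic extension in $x$ and a bijection from $(0,1)$ to $\mathbb R$ give (I).

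Under (I), take any $\aleph_1$ values of $y$. The null sets $\{x:y\notin C_x\}$ cover $\mathbb R$, because each $C_x$ is countable. This is impossible under MA $+\ \neg$CH.

Finally assume CH. Write $\mathcal E_{ac}=\{P_\beta:\beta<\omega_1\}$, and let $\alpha$ be a bijection from $\mathbb R$ onto the countable ordinals. For $n=1$ output zero. For $n\ge2$ output the density of $\Psi^{\mathcal C}(x_1^n)$, where
$$
\mathcal C=\{P_\beta:\ \beta\le\min(\alpha(x_1),\alpha(x_2))\}.
$$
Under $P_\beta$, both observations almost surely avoid the countable set $\{\alpha<\beta\}$, so the procedure identifies the density. When $x_1$ is fixed, $\mathcal C$ is the same for all but countably many $x_2$. The procedure is then jointly Borel in the remaining variables. The same is true when $x_2$ is fixed, and separate measurability follows. □

One may also ask how many procedures are needed to cover $\mathcal E_{ac}$.

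**Corollary 4** *Given fewer than $\operatorname{cov}(\mathcal M)$ measurable density procedures, in particular countably many, there is one process in $\mathcal E_{ac}$ on which each fails with probability one. The least number of dyadic histograms with deterministic widths tending to zero, such that every process in $\mathcal E_{ac}$ has a consistent one, is $\mathfrak d$.*

**Proof:** The first statement follows from Theorem 3. By Proposition 1, the histograms $H_{k_n(g)}$, with $g$ in a dominating family, provide a strongly consistent procedure for every process.

Conversely, consider a histogram $H_{k_n}$ with $k_n\to\infty$. If $A$ is finite and $k_n\ge\max A$, its estimate from $Y^A$ is a density vanishing on half of $[0,1)$, so $B_n(A)$ is empty. Lemma 3, with $q_n(A)=\lambda(B_n(A))$, bounds all $e_A$ for which this histogram is weakly consistent on $Y^A$. If a collection of histograms covers every infinite $A$, these bounds form a dominating family. □

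For general measurable procedures, the corresponding number lies between $\operatorname{cov}(\mathcal M)$ and $\mathfrak d$. We have not determined its exact value.

The last result explains why Theorem 3 needs a new family.

**Corollary 5** *Some measurable procedure converges to the correct density with probability at least $1/2$ for every member of $\mathcal P^\circ$. No measurable procedure does so with probability greater than $1/2$ for every member.*

**Proof:** If the first two binary digits of $X_1$ agree, output the density of $\Psi^{\mathcal P_0}(X_1^n)$. Otherwise output $u$. Each member of $\mathcal P^\circ$ fixes at most one digit, so each choice has probability $1/2$, and one of the two is strongly consistent.

If a procedure succeeded with probability greater than $1/2$ for every member, put $q_n(A)=\lambda(B_n(A))$. Fatou's lemma would give $\limsup_nq_n(A)<1/2$ for finite $A$ and $\liminf_nq_n(A)>1/2$ for infinite $A$. Lemma 3 would then bound every $e_A$ by a single sequence, which is impossible. □

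**Remark:** The full family $\mathcal P^*$ of Adams and Nobel contains countably many further processes, each with a density that is positive on an interval. Add these to $\mathcal P_0$, and replace the digit test by membership of $X_1$ in a Borel set that, like its complement, meets every interval in positive measure. The resulting procedure succeeds with positive probability throughout $\mathcal P^*$. Thus invariance cannot be deleted from their Corollary 5 without changing the family.
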